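# Training Only the Normalization Layers of a Deep Residual Network Tracks Full Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with frozen weights can be trained surprisingly well through their normalization layers. Existing representation theorems show that good normalization parameters exist once there are as many of them as the target has weights. They leave open whether gradient descent finds such parameters. We study residual networks with $L$ blocks, smooth activations and a normalization layer in front of each weight matrix, in the Depth-$\mu$P feature-learning scaling. We prove that any fixed number of SGD steps on the normalization layers alone gives the same predictions and the same hidden features as SGD on all parameters of the blocks. The error is $O(L^{-1/2})$ as the width tends to infinity, although the fraction of trained parameters tends to zero. The result covers fully connected, convolutional and attention blocks, both from scratch and in fine-tuning. The rate is sharp for the features.

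## 1 Introduction

A normalization layer has one scale and one shift per neuron, a negligible share of the parameters of a network. Even so, Frankle et al. (2021) reached 82% accuracy on CIFAR-10 by training only these parameters in a very deep random ResNet. Tuning them is also an effective way to adapt pretrained Transformers (Lu et al., 2021; Zhao et al., 2023).

Giannou, Rajput and Papailiopoulos (2023) gave a representation theorem for this setting. They showed that the normalization parameters of a random ReLU network can be set to reproduce any target of width $d$, using about $d^2$ neurons per target layer. This leaves two parts of the phenomenon unexplained. Their parameters come from solving linear systems that involve the target's weights, and they ask whether SGD can do as well. Their network also has as many trainable parameters as the target, whereas in practice one trains $O(d)$ parameters per layer in a network of ordinary width. Both issues lead to one question:

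> *How does SGD on the normalization layers compare with SGD on all the weights of the same network?*

There is a reason to expect a close relation. Consider a layer $x\mapsto W\Gamma x$, where $W$ has i.i.d. $N(0,1/d)$ entries and the diagonal matrix $\Gamma$ starts at the identity. If $G$ is the gradient with respect to $W$, then the gradient with respect to $\Gamma$ is the diagonal part of $W^\top G$. A step on $\Gamma$ therefore moves $W\Gamma$ along $W\,\mathrm{Diag}(W^\top G)$, and for a fixed $G$,

$$\mathbb E\big[d\,W\,\mathrm{Diag}(W^\top G)\big]=G. \tag{1}$$

So the scales implement an unbiased estimate of the weight update. However, its noise does not vanish with the width, the same $W$ is reused at every step, and the true gradients depend on $W$.

**Our contributions.** We show that residual depth averages this noise away along the entire training trajectory.

**Theorem (Informal).** *Take a residual network with $L$ blocks and a normalization layer in front of each weight matrix. Train all parameters of its blocks by SGD for $T$ steps. Then restart from the same initialization, freeze the weights, and double the learning rate of the scales. At large width, the predictions and features of the two runs differ by $O_T(L^{-1/2})$ at every step. For the features this rate cannot be improved.*

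**Remark 1.** The second run trains $O(Ld)$ of the $\Theta(Ld^2)$ parameters, and the depth needed for a given accuracy does not grow with $d$. The scales start at one and the shifts at zero. The features move by an amount of order one, so this is outside the kernel regime. The width tends to infinity first, and the constant depends on $T$.

Section 3 states the results and Section 4 explains the argument. Complete proofs are in the appendices.

### 1.1 Related Work

After Giannou et al. (2023), Burkholz (2024) proved a representation theorem for convolutional networks, and Zeng and Lee (2024) proved analogous results for low-rank adaptation. These works concern the existence of parameters. The closest result on training that we know is by Zhu et al. (2021), who relate BatchNorm-only training of wide fully connected networks to ordinary training through the neural tangent kernel. In that regime the features stay at their initial values. Unbiased random projections of gradients, as in (1), are familiar from forward-gradient methods (Baydin et al., 2022), where the projection is redrawn at each step. Li et al. (2018) studied training in a fixed random subspace empirically.

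Our scaling is that of Yang et al. (2023) and Bordelon et al. (2023), which extends $\mu$P (Yang and Hu, 2021) to large depth. Its limiting dynamics are studied further by Yao et al. (2025) and, for linear networks, by Zhang and Hayou (2026). Chizat (2025) and Chaintron et al. (2026) obtain quantitative limits for residual networks with two-layer blocks, and show that depth can play the averaging role of width. These papers describe the limit of a given training algorithm. We compare two algorithms on one random network.

We use the Master Theorem of Yang (2020) for the width limit. Its correction term is the Onsager term of approximate message passing (Bayati and Montanari, 2011). Lemma 1 adapts the fluctuation averaging argument of random matrix theory (Erdős et al., 2013).

## 2 Preliminaries

**Notation.** Throughout, $\epsilon=L^{-1/2}$. An activation is a matrix $Z\in\mathbb R^{d\times m}$. We call its rows $Z_a\in\mathbb R^m$ *units* and treat them as column vectors. The width $d$ grows, while $m$ is fixed and may differ between layers. The $m$ coordinates are partitioned into *channels*. A channel lists the values of one neuron over all examples and positions of a minibatch. A function is *tame* if it is smooth and it and all its partial derivatives grow at most polynomially.

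**Definition 1 (Admissible map).** A map $\Phi$ is *admissible* if, for some tame $\nu$ and $\psi$,
$$\Phi(Z)_a=\nu\Big(Z_a,\ \tfrac1d\textstyle\sum_{a'}\psi(Z_{a'})\Big).$$
It is *normalizing* if, in addition, the derivative $\partial_1\nu$ in the first argument is bounded and $\|\Phi(Z)\|_F^2/d$ is bounded uniformly in $d$ and $Z$.

BatchNorm with minibatch statistics, LayerNorm and RMSNorm are normalizing, with the usual positive constant added to the variance. For the last two, $\psi$ collects first and second moments at each position. Any tame function of a unit is admissible, alone or followed by one of these normalizations. Examples are GELU, SiLU, softplus and their gated versions.

**Definition 2 (Layer).** A *layer* maps $Z$ to $Z'$ by
$$U_a=\Gamma_a\Phi(Z)_a+\beta_a,\qquad Z'=\sum_\kappa W_\kappa US_\kappa^\top . \tag{2}$$
Here $\Phi$ is admissible and $\kappa$ ranges over a fixed finite set. The diagonal matrix $\Gamma_a$ and the vector $\beta_a$ hold one scale and one shift per channel. The $W_\kappa\in\mathbb R^{d\times d}$ are the weights. Each $S_\kappa$ is a fixed matrix whose nonzero columns lie in a single channel.

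A fully connected layer has one channel per unit and $S_1=I$. In a convolution the $S_\kappa$ are spatial shifts. With several channels per unit, a dense layer has one $S_\kappa$ for each pair of an input and an output channel. For multi-head attention with fixed head dimension, a unit is a head. The query, key and value projections form one layer, and softmax attention is part of the map $\Phi$ of the next layer.

**Residual networks.** At step $t$ the minibatch is encoded by a matrix $X_t\in\mathbb R^{m\times k}$, and the network computes
$$H_0=EX_t^\top,\qquad H_l=H_{l-1}+\epsilon F_l(H_{l-1}),\qquad f=\tfrac1d\,\Phi_{\rm out}(H_L)^\top E . \tag{3}$$
The columns of $E\in\mathbb R^{d\times k}$ hold the embedding and readout weights, and $\Phi_{\rm out}$ is admissible. The loss $\ell_t(f)$ is a tame function of the relevant entries of $f$, such as a squared error or a cross-entropy.

Each branch $F_l$ is a composition of $r\ge1$ layers, numbered $0,\dots,r-1$. The map $\Phi$ of layer $0$ is normalizing. The architecture of $F_l$, including $r$, may vary with $l$ within a fixed finite list.

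**Training.** Initially the entries of the weights are $N(0,1/d)$, those of $E$ are $N(0,1)$, and all are independent. Scales equal one and shifts equal zero. Each parameter $\theta$ follows
$$\theta^t=\theta^0-\sum_{s<t}c_{ts}\nabla_\theta\ell_s,\qquad
c_{ts}=\begin{cases}\eta_{ts}&\text{for weights},\\ d\lambda_{ts}&\text{for scales},\\ d\mu_{ts}&\text{for shifts},\\ d\tau_{ts}&\text{for }E,\end{cases}\tag{4}$$
where the gradient is evaluated at the parameters of step $s$. The rates $\eta,\lambda,\mu$ may depend on the layer, and no rate depends on $d$. Plain SGD has rates that depend only on $s$. The second index allows momentum.

The factors $d$ are those of $\mu$P. If the weights are stored as $\sqrt d\,W_\kappa$, then $\eta=\lambda=\mu$ means that all parameters of the blocks share one learning rate.

## 3 Main Results

We compare two runs of (4) with the same initialization, minibatches and losses. A tilde marks the second run.

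**Definition 3 (Matched runs).** The runs are *matched* if $\tau=\tilde\tau$ and, in every layer, $\mu=\tilde\mu$ and
$$\eta_{ts}+\lambda_{ts}=\tilde\eta_{ts}+\tilde\lambda_{ts}\qquad\text{for all }s<t.$$

Our main theorem says that learning rate can be moved freely between a weight matrix and the scales in front of it.

**Theorem 1.** *Fix the list of branch architectures, $\Phi_{\rm out}$, $k$, a horizon $T$, the losses, and a bound on the rates and on the norms of the $X_t$. There is a constant $C$ with the following property. For every depth $L$ and any two matched runs, almost surely, for all $t\le T$ and $l\le L$,*
$$\lim_{d\to\infty}\Big(\|f^t-\tilde f^t\|_F+\frac1{\sqrt d}\|H_l^t-\tilde H_l^t\|_F\Big)\le\frac C{\sqrt L}. \tag{5}$$

The data may be arbitrary and the rates need not be small. The bound also holds on test data, since a test batch can be appended as one more step.

In the two corollaries, $E$ is treated identically in both runs and may be frozen. Each corollary is Theorem 1 for a particular choice of rates.

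**Corollary 1 (Training from scratch).** *Let one run train all weights, scales and shifts with rate $\eta_s$ at step $s$. Let the other keep all weights at their random initial values, and train the scales with rate $2\eta_s$ and the shifts with rate $\eta_s$. Then (5) holds.*

Thus any training or test loss that full SGD attains in $T$ steps is attained, up to $O(L^{-1/2})$, by the normalization layers alone.

**Corollary 2 (Fine-tuning).** *Pretrain all parameters for $T_0<T$ steps. Then continue on any new data and losses in the two ways described in Corollary 1. Again (5) holds.*

**Remark 2.** A standard pre-LayerNorm Transformer has no scale in front of its output projections. Setting the fine-tuning rates of those layers to zero in both runs shows that tuning its LayerNorms tracks tuning its query, key, value and first MLP matrices. With a normalization in front of the output projections too, as in Wang et al. (2022), all matrices of the blocks are covered.

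Our second theorem shows that the rate is sharp, so width cannot take the place of depth. It also shows that the features themselves move much further than the error.

**Theorem 2.** *There are a branch architecture, data, losses and a constant $c>0$ with the following property. Freeze $E$ and the shifts, and take $(\eta,\lambda)=(0,2)$ and $(\tilde\eta,\tilde\lambda)=(1,1)$. For every $L$, almost surely,*
$$\lim_{d\to\infty}\frac{\|H_L^1-\tilde H_L^1\|_F}{\sqrt d}\ge\frac1{4\sqrt L}
\qquad\text{and}\qquad
\lim_{d\to\infty}\frac{\|H_L^1-H_L^0\|_F}{\sqrt d}\ge c.$$

## 4 Our Techniques

We take the width limit of both runs together, which places them on one probability space. We then show that the limiting equations depend on $\eta$ and $\lambda$ only through their sum, apart from terms that average out over the blocks. This section sketches the case $m=1$.

### 4.1 How a scale imitates a weight update

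Let $x$ be the normalized input of a layer and $b$ the backpropagated signal at its output. Let $x'$ and $b'$ be the same quantities one step later. At infinite width each becomes a scalar random variable. To leading order, $W^\top b$ becomes a Gaussian $\zeta$.

**Step 1: the forward pass.** A weight update adds $-\epsilon\eta\,\mathbb E[xx']\,b$ to the output of the layer. A scale update instead adds $-\epsilon\lambda\zeta xx'$ to its input. Since $\zeta$ was produced by $W^\top$, multiplication by $W$ creates an Onsager term, equal to $b$ times the mean derivative in $\zeta$. That term is $-\epsilon\lambda\,\mathbb E[xx']\,b$.

**Step 2: the backward pass.** A weight update adds $-\epsilon\eta\,\mathbb E[bb']\,x$ to the backward signal. A scale update adds $-\epsilon\lambda\zeta\zeta'x$. Because $\mathbb E[\zeta\zeta']=\mathbb E[bb']$, the two have the same form up to a centered quadratic in the Gaussians of this block.

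### 4.2 Averaging over depth

**Step 3.** After multiplication by the branch factor $\epsilon$, each block makes an error of order $1/L$. The triangle inequality would give a total error of order one. The errors are not martingale differences either, because after one step every block depends on every other. We keep the following invariant: differentiating a feature in the Gaussians of $n$ distinct blocks gains a factor $\epsilon^n$. Lemma 1 shows that this suffices for square-root cancellation.

**Step 4.** We prove the invariant, for each run and for their difference, by induction over forward and backward passes. Within a pass we use Gronwall's inequality in the block index. Normalization gives the linear growth bound needed in the forward pass. The backward pass is linear in its new variables.

## 5 Discussion and Future Work

Giannou et al. (2023) asked about SGD, about smaller parameter budgets, about fine-tuning, and about convolutional and attention layers. Theorem 1 addresses these together for deep residual networks. Representing every target exactly takes order $d^2$ parameters per layer, by counting. Following SGD approximately for a bounded time takes only order $d$.

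The theorem has limits. We give no rate in the width, and $T$ is fixed and includes any pretraining. The proof uses derivatives of all orders, so it excludes ReLU itself. It also requires each scale to feed a weight matrix directly, whereas Giannou et al. place a ReLU in between. Other branch scalings and adaptive optimizers are not covered. Finally, our lower bound concerns features. We expect the predictions to agree to order $1/L$, but have not proved this.

## Appendix A. The Infinite-Width Equations

We use the following case of the Master Theorem (Yang, 2020, Theorem E.15; see also Yang and Hu, 2021).

**Theorem 3.** *Consider a fixed finite program. Its inputs are $d\times d$ matrices with i.i.d. $N(0,1/d)$ entries and standard Gaussian vectors in $\mathbb R^d$, all independent. Each instruction does one of the following:*

- *multiplies a vector by an input matrix or its transpose;*
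- *applies a tame function coordinatewise to earlier vectors and scalars;*
- *averages the coordinates of a vector to form a scalar.*

*Assign a real random variable $\mathsf v$ to each vector $v$ as follows. Input vectors become independent standard Gaussians, coordinatewise functions are kept, and averages become expectations. The product $Wv$ becomes*
$$\widehat{Wv}+\sum_y\mathsf y\;\mathbb E\big[\partial\mathsf v/\partial\widehat{W^\top y}\big],$$
*where the sum runs over earlier products $W^\top y$. The rule for $W^\top v$ is symmetric. For fixed $W$, the variables $\widehat{Wv}$ are centered and jointly Gaussian with covariances $\mathbb E[\mathsf v\mathsf v']$. The families of different matrices, counting $W^\top$ as different from $W$, are independent of one another and of the inputs.*

*Then every scalar of the program converges almost surely to its assigned value as $d\to\infty$.*

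Derivatives here and below are formal. Each variable is by construction a tame function of earlier Gaussians, and we differentiate that function with all expectations held constant.

For a layer, define $\mathcal S(M)=\sum_\kappa S_\kappa MS_\kappa^\top$ and $\mathcal S^*(M)=\sum_\kappa S_\kappa^\top MS_\kappa$. Let $\Pi(M)$ be the block-diagonal part of $M$, with one block per channel. Since each $S_\kappa$ reads one channel,
$$\mathcal S\Pi=\mathcal S,\qquad \Pi\mathcal S^*=\mathcal S^*. \tag{6}$$
Also $\Pi(yx^\top)g=\Pi(yg^\top)x$ for all vectors $x,y,g$.

For a random vector $z$, put $\Phi[z]=\nu(z,\mathbb E\psi(z))$ and $\Phi'[z]=\partial_1\nu(z,\mathbb E\psi(z))$. Backpropagation through $\Phi$ becomes
$$\Phi^*[z]v=\Phi'[z]^\top v+D\psi(z)^\top\,\mathbb E\big[\partial_2\nu(z,\mathbb E\psi(z))^\top v\big]. \tag{7}$$
If $\Phi$ is normalizing and $z$ has all moments, then $\|\Phi[z]\|_2\le C$. This follows by applying Definition 1 to i.i.d. copies of $z$.

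Fix a block $l$, whose index we often omit. In layer $i$, let $z_i,x_i,u_i$ denote a unit of $Z,\Phi(Z),U$. Let $\delta_l$ denote a unit of $d\nabla_{H_l}\ell$. Backpropagate $b_r=\delta_l$ through $F_l$, and let $g_i$ and $b_i$ be the signals that arrive at $u_i$ and $z_i$.

The gradient of $W_\kappa$ has entries $(\epsilon/d)\langle b_{i+1,a},S_\kappa u_{i,a'}\rangle$. The gradient of a scale is $\epsilon/d$ times the inner product of $g_i$ and $x_i$ over its channel. For a shift, replace $x_i$ by the all-ones vector $\mathbf 1$. So a trained matrix acts as the initial matrix plus finitely many outer products. The two runs, written with separate instructions, therefore form one program.

Set $\chi_{i+1}^t=\sum_\kappa\widehat{W_\kappa(S_\kappa u_i^t)}$ and $\zeta_i^t=\sum_\kappa S_\kappa^\top\widehat{W_\kappa^\top b_{i+1}^t}$, with hats taken coordinatewise. The hatted variables enter later instructions only through these sums. Theorem 3 and the chain rule give, for each run and $0\le i<r$,

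$$x_i^t=\Phi_i[z_i^t],\qquad u_i^t=\Gamma_i^tx_i^t+\beta_i^t,\qquad z_{i+1}^t=\chi_{i+1}^t+\epsilon\sum_{s<t}A_i^{ts}b_{i+1}^s, \tag{8}$$

$$g_i^t=\zeta_i^t+\epsilon\sum_{s\le t}B_i^{ts}u_i^s-\epsilon\sum_{s<t}\eta_{ts}Q_i^{ts}u_i^s,\qquad b_i^t=\Phi_i^*[z_i^t]\,\Gamma_i^tg_i^t, \tag{9}$$

$$\Gamma_i^ty=y-\epsilon\sum_{s<t}\lambda_{ts}\Pi(yx_i^{s\top})g_i^s,\qquad \beta_i^t=-\epsilon\sum_{s<t}\mu_{ts}\Pi(\mathbf 1\mathbf 1^\top)g_i^s. \tag{10}$$

The deterministic coefficients are
$$\begin{gathered}A_i^{ts}=\mathcal S_i\Big(\epsilon^{-1}\mathbb E\frac{\partial u_i^t}{\partial\zeta_i^s}-\eta_{ts}\mathbb E[u_i^tu_i^{s\top}]\Big),\\
B_i^{ts}=\epsilon^{-1}\mathcal S_i^*\Big(\mathbb E\frac{\partial b_{i+1}^t}{\partial\chi_{i+1}^s}\Big),\qquad Q_i^{ts}=\mathbb E[\zeta_i^t\zeta_i^{s\top}].\end{gathered} \tag{11}$$

The blocks are linked by $z_0=h_{l-1}$, $h_l=h_{l-1}+\epsilon z_r$, $b_r=\delta_l$ and $\delta_{l-1}=\delta_l+\epsilon b_0$. With $e^0\sim N(0,I_k)$, the two ends of the network satisfy
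$$\begin{gathered}h_0^t=X_te^t,\qquad f^t=\mathbb E\big[\Phi_{\rm out}[h_L^t]e^{t\top}\big],\qquad \delta_L^t=\Phi_{\rm out}^*[h_L^t]\,\nabla\ell_t(f^t)e^t,\\
e^t=e^0-\sum_{s<t}\tau_{ts}\big(X_s^\top\delta_0^s+\nabla\ell_s(f^s)^\top\Phi_{\rm out}[h_L^s]\big).\end{gathered} \tag{12}$$

The vector $e^0$ and the Gaussian families $\chi_{l,i+1}$ and $\zeta_{l,i}$, over all $(l,i)$, are mutually independent. Within a family, for any two times and either run,
$$\mathbb E[\chi_{i+1}\chi_{i+1}'^\top]=\mathcal S_i\big(\mathbb E[u_iu_i'^\top]\big),\qquad \mathbb E[\zeta_i\zeta_i'^\top]=\mathcal S_i^*\big(\mathbb E[b_{i+1}b_{i+1}'^\top]\big). \tag{13}$$

By Theorem 3, the limit in (5) equals $|f^t-\tilde f^t|+\|h_l^t-\tilde h_l^t\|_2$.

## Appendix B. Regularity and Averaging

From now on a symbol $Y$ usually stands for the *pair* $(Y,\tilde Y)$. Operations act on each component, and each component is differentiated in the Gaussians of its own run. Constants $C$ may depend on the data fixed in Theorem 1, on the moment $p$ and on the order of differentiation. They never depend on $L$ or on block indices.

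For $\rho>0$ define
$$\|Y\|_{p,\rho}=\|Y\|_p+\|\tilde Y\|_p+\rho^{-1}\|Y-\tilde Y\|_p,$$
and write $|Y|_\rho$ for a deterministic pair. These norms obey Hölder's inequality. By the mean value theorem, a tame map preserves boundedness of all the norms $\|\cdot\|_{p,\rho}$, uniformly in $\rho$. By (13) and Gaussianity,
$$\|\chi_{i+1}^t\|_{p,\rho}\le C\|u_i^t\|_{2,\rho},\qquad \|\zeta_i^t\|_{p,\rho}\le C\|b_{i+1}^t\|_{2,\rho}. \tag{14}$$

The *marked* Gaussians of block $l$ are the coordinates of all $\zeta_{l,i}^t$ and all $\chi_{l,r}^t$. The others, namely $e^0$ and the $\chi_{l,i}^t$ with $0<i<r$, are unmarked. For a multi-index $\alpha$, let $J(\alpha)$ be the set of blocks that have a marked variable in $\alpha$.

**Definition 4.** A pair $Y$ is *regular* if, for all $p<\infty$ and all $\alpha$ (including $\alpha=0$),
$$\|\partial^\alpha Y\|_{p,\epsilon}\le C\epsilon^{|J(\alpha)|}. \tag{15}$$
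It is *$l$-regular* if this holds with $J(\alpha)\setminus\{l\}$ in place of $J(\alpha)$. It is *$l$-small* if each component satisfies $\|\partial^\alpha Y\|_p\le C\epsilon^{1+|J(\alpha)\setminus\{l\}|}$.

In particular, the components of a regular pair differ by $O(\epsilon)$. The product and chain rules give the following facts.

- **(R1)** Regularity and $l$-regularity are preserved by tame maps of boundedly many pairs, by expectations, and by derivatives in unmarked variables. If $Y_1,\dots,Y_L$ are regular, so is any partial sum of the $Y_j/L$.
- **(R2)** If $Y$ is $l$-regular, then $\epsilon Y$ is both regular and $l$-small.
- **(R3)** An $l$-small pair is $l$-regular. It stays $l$-small when multiplied by an $l$-regular pair, or by a pair of bounded constants such as $(\lambda_{ts},\tilde\lambda_{ts})$.

A *centered term* of block $j$ is a pair of mean-zero polynomials of degree at most two in the marked Gaussians of that block.

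**Lemma 1 (Averaging).** *Let $I\subseteq\{1,\dots,L\}$. For $j\in I$, let $P_j$ be a centered term of block $j$. Let $Y_j$ be a scalar pair satisfying (15) for all $\alpha$ made of marked variables of blocks in $I$. Suppose that the marked Gaussians on which the $Y_j$ depend have bounded norms $\|\cdot\|_{2,\epsilon}$. Then*
$$\text{(a)}\ \ \big|\mathbb E[Y_jP_j]\big|_\epsilon\le C\epsilon\|P_j\|_{2,\epsilon},\qquad
\text{(b)}\ \ \Big\|\epsilon\sum_{j\in I}Y_jP_j\Big\|_{p,\epsilon}\le C\Big(\frac1L\sum_{j\in I}\|P_j\|_{2,\epsilon}^2\Big)^{1/2}.$$

*Proof.* Write the marked Gaussians of block $j$, in both runs, as linear functions of a standard Gaussian vector $w_j$ of bounded dimension. The $w_j$ are independent of one another and of the unmarked variables. A Gaussian pair $(Mw_j,\tilde Mw_j)$ has $\|\cdot\|_{2,\epsilon}$-norm $|M|_\epsilon$. Let $\nabla_J=\bigotimes_{j\in J}\nabla_{w_j}$. The chain rule gives $\|\nabla_JY_j\|_{p,\epsilon}\le C\epsilon^{|J|}$ for $J\subseteq I$.

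We have $YP-\tilde Y\tilde P=(Y-\tilde Y)P+\tilde Y(P-\tilde P)$. It therefore suffices to prove (a) and (b) for single random variables and ordinary norms, assuming $\|\nabla_JY_j\|_p\le C\epsilon^{|J|}$. Put $\pi_j=\|P_j\|_2$ and $\bar\pi^2=L^{-1}\sum_j\pi_j^2$. Gaussian hypercontractivity gives $\|P_j\|_p\le C\pi_j$.

Let $\mathbb E_j$ average over $w_j$, and let $\Delta_J=\prod_{j\in J}(1-\mathbb E_j)$. The Gaussian Poincaré inequality, applied in one $w_j$ at a time, gives $\|\Delta_JF\|_2\le\|\nabla_JF\|_2$. Since $\mathbb E[Y_jP_j]=\mathbb E[(\Delta_{\{j\}}Y_j)P_j]$, part (a) follows.

For (b), take $p$ even and expand the $p$-th power. Given a tuple $(j_1,\dots,j_p)$, let $J$ be the set of indices that occur exactly once. The orthogonal projection $\Delta_J$ fixes $\prod_nP_{j_n}$. By the product rule and Hölder's inequality,
$$\Big|\mathbb E\prod_nY_{j_n}P_{j_n}\Big|\le\Big\|\nabla_J\prod_nY_{j_n}\Big\|_2\,\Big\|\prod_nP_{j_n}\Big\|_2\le C\epsilon^{|J|}\prod_n\pi_{j_n}.$$
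Multiply by $\epsilon^p$ and sum over the tuples with a given pattern of equal indices. An index occurring once contributes at most $\epsilon^2\sum_j\pi_j\le\bar\pi$. An index occurring $n\ge2$ times contributes at most $\sum_j(\epsilon\pi_j)^n\le\bar\pi^n$. The number of patterns depends only on $p$, so the total is at most $C\bar\pi^p$. ∎

We also use a discrete **Gronwall inequality**. For nonnegative $y_1,\dots,y_L$, write $\bar y_l=(L^{-1}\sum_{j<l}y_j^2)^{1/2}$. If $y_j\le C_0(y_*+\bar y_j)$ for all $j\le l$, then $\bar y_{l+1}\le e^{C_0^2}y_*$. Indeed, $y_*^2+\bar y_j^2$ grows by a factor of at most $1+2C_0^2/L$ at each step.

## Appendix C. Proof of Theorem 1

**Proposition 1.** *For matched runs and every $t\le T$, the following hold in all blocks and layers.*

- *$(\mathrm F_t)$ The pairs $e^t$, $h_l^t$ and $A^{ts}$ are regular, and $\|\chi^t\|_{2,\epsilon}\le C$.*
- *$(\mathrm B_t)$ The pairs $\delta_l^t$ and $B^{ts}$ are regular, and $\|\zeta^t\|_{2,\epsilon}\le C$.*

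By $(\mathrm F_t)$ and (R1), both $h_l^t$ and $f^t$ are regular. So Proposition 1 implies Theorem 1.

We prove the statements in the order $\mathrm F_0,\mathrm B_0,\mathrm F_1,\mathrm B_1,\dots$. Once they hold up to a given pass, the variables of block $l$ computed up to that pass satisfy, for $0\le i<r$:
$$\begin{gathered}z_i,\ x_i\text{ are regular};\qquad u_i,\ g_i,\ b_i\text{ are $l$-regular};\\
u_i-x_i,\ \ g_i-\zeta_i\text{ are $l$-small}.\end{gathered} \tag{16}$$

To see this, follow (8)–(10) in the order of computation. Unmarked Gaussians are regular, and the marked ones of block $l$ are $l$-regular. By (R2) and (R3), the pairs $\Gamma_i-I$, $\beta_i$ and $g_i-\zeta_i$ are $l$-small. We have $z_0=h_{l-1}$. For $0<i<r$, the pair $z_i$ is an unmarked Gaussian plus $\epsilon$ times an $l$-regular pair, so it is regular. The rest follows from (R1) and (R3).

### C.1 The forward pass

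Assume all statements for times before $t$. Then $e^t$ is regular by (12). Summing over blocks gives
$$h_l^t=X_te^t+\epsilon\sum_{j\le l}\chi_{j,r}^t+\frac1L\sum_{j\le l}\sum_{s<t}A_{j,r-1}^{ts}\,\delta_j^s. \tag{17}$$
In block $l$, put $D_i^s=\epsilon^{-1}\partial z_i^t/\partial\zeta_i^s$ for $s<t$ and $0\le i<r$. Then
$$D_0^s=\epsilon^{-1}\frac{\partial h_{l-1}^t}{\partial\zeta_{l,0}^s},\qquad D_i^s=\sum_{s'<t}A_{i-1}^{ts'}\frac{\partial b_i^{s'}}{\partial\zeta_i^s}\quad(0<i<r). \tag{18}$$

**Lemma 2.** *In either run, suppose that $\|z_i^t\|_p+\sum_s\|D_i^s\|_p\le K_p$ for all $p$. Then $u_i^t=x_i^t+O_K(\epsilon)$ in every $L^p$, and*
$$A_i^{ts}=\mathcal S_i\Big(\mathbb E\big[\Phi_i'[z_i^t]D_i^s\big]-(\eta_{ts}+\lambda_{ts})\,\mathbb E[x_i^tx_i^{s\top}]-\mu_{ts}\mathbf 1\mathbf 1^\top\Big)+O_K(\epsilon). \tag{19}$$
*If $i+1<r$, then $z_{i+1}^t=\chi_{i+1}^t+O_K(\epsilon)$, and the hypothesis holds in layer $i+1$ with constants depending on $K$.*

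*Proof.* Omit the index $i$. By (10),
$$u^t=x^t-\epsilon\sum_{s'<t}\Pi\big(\lambda_{ts'}x^tx^{s'\top}+\mu_{ts'}\mathbf 1\mathbf 1^\top\big)g^{s'},$$
which gives the first claim. By (16), $\partial x^{s'}/\partial\zeta^s=O(\epsilon)$ and $\partial g^{s'}/\partial\zeta^s=1_{\{s=s'\}}I+O(\epsilon)$. Also $\partial x^t/\partial\zeta^s=\epsilon\Phi'[z^t]D^s$. Hence
$$\epsilon^{-1}\frac{\partial u^t}{\partial\zeta^s}=\Phi'[z^t]D^s-\Pi\big(\lambda_{ts}x^tx^{s\top}+\mu_{ts}\mathbf 1\mathbf 1^\top\big)+O_K(\epsilon).$$
Moreover $\mathbb E[u^tu^{s\top}]=\mathbb E[x^tx^{s\top}]+O_K(\epsilon)$. Substituting into (11) and using $\mathcal S\Pi=\mathcal S$ gives (19). The last claim follows from (8), (13), (16) and (18). ∎

**Step 1: each run is bounded.** Consider one run and put
$$a_l=\sum_i\Big(\|\chi_{l,i+1}^t\|_2+\sum_{s<t}|A_{l,i}^{ts}|\Big).$$
The $\chi_{j,r}^t$ are independent Gaussians, and $e^t$ and the $\delta_j^s$ are regular. So (17) and (18) give, in block $l$,
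$$\|z_0^t\|_p+\sum_s\|D_0^s\|_p\le C(1+\bar a_l).$$

Fix $p_0\geq 2$ so large that a bound on $\|z\|_{p_0}$ gives a bound on $\|\Phi[z]\|_2+\|\Phi'[z]\|_2$ for each of our finitely many maps. Suppose that $\bar a_l\le K$. Then Lemma 2 applies in every layer of the block. For $L\ge L_0(K)$, all its remainders have $L^{p_0}$-norm at most one. The constants in the next paragraph are then independent of $K$.

The map of layer $0$ is normalizing, so $\|x_0^t\|_2\le C$ and $|\Phi_0'|\le C$. Thus $\|\chi_1^t\|_2\le C$ and $|A_0^{ts}|\le C(1+\bar a_l)$. Now let $0<i<r$, and suppose that $\|\chi_i^t\|_2\le C$ and $|A_{i-1}^{ts}|\le C(1+\bar a_l)$. Then $\|z_i^t\|_{p_0}\le C$, and (18) gives $\|D_i^s\|_2\le C(1+\bar a_l)$. By (13) and (19), the same two bounds hold for $\chi_{i+1}^t$ and $A_i^{ts}$. We conclude that
$$a_l\le C_0(1+\bar a_l).$$

Choose $K=e^{C_0^2}$. Since $\bar a_1=0$, Gronwall's inequality shows by induction that $\bar a_l\le K$ for all $l$. Hence $a_l\le C$ when $L\ge L_0(K)$. For $L<L_0(K)$ the equations consist of boundedly many tame operations with bounded parameters, so again $a_l\le C$. All remainders in Lemma 2 are now $O(\epsilon)$.

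**Step 2: the runs are close.** Put
$$c_l=\sum_i\Big(\|\chi_{l,i+1}^t-\tilde\chi_{l,i+1}^t\|_2+\sum_{s<t}|A_{l,i}^{ts}-\tilde A_{l,i}^{ts}|\Big),\qquad \rho=\epsilon+\bar c_l.$$
By (17), Step 1 and the regularity of $e^t$ and $\delta_j^s$, the bound
$$\|z_i^t\|_{p,\rho}+\sum_s\|D_i^s\|_{p,\rho}\le C$$
holds in block $l$ for $i=0$ and every $p$.

Suppose that it holds in layer $i$. Because the runs are matched, the main term of (19) is the same expression in both. The remainders have bounded $\rho$-norms since $\rho\ge\epsilon$. With (14), we get $|A_i^{ts}|_\rho+\|\chi_{i+1}^t\|_{p,\rho}\le C$. Equations (8), (16) and (18) then carry the bound to layer $i+1$, if there is one.

Therefore $c_l\le C(\epsilon+\bar c_l)$, and Gronwall's inequality gives $c_l\le C\epsilon$. This proves the claims on $A^{ts}$ and $\chi^t$.

Finally, the first and third terms of (17) are regular by (R1). The second term has bounded norms $\|\cdot\|_{p,\epsilon}$ by independence. Its nonzero first derivatives equal $\epsilon I$ in both runs, and its higher derivatives vanish. So $h_l^t$ is regular, and $(\mathrm F_t)$ holds.

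### C.2 The backward pass

Assume all statements up to $(\mathrm F_t)$. Call a Gaussian *old* if it was created before this backward pass, so that only the $\zeta^t$ are new. Put
$$\sigma_{l,i}=\|\zeta_{l,i}^t\|_{2,\epsilon}+\sum_{s\le t}|B_{l,i}^{ts}|_\epsilon .$$

**Lemma 3.** *Each coordinate of $b_{l,i}^t$, for $0\le i<r$, has the form*
$$\sum_nY_nP_n+\epsilon R, \tag{20}$$
*with boundedly many terms, where:*

- *each $Y_n$ is a regular function of old Gaussians;*
- *each $P_n$ is a centered term of block $l$ with $\|P_n\|_{2,\epsilon}\le C\sigma_{l,i}$;*
- *$\|\partial^\alpha R\|_{p,\epsilon}\le C\sigma_{l,i}\,\epsilon^{|J(\alpha)\setminus\{l\}|}$ for every $\alpha$ made of old variables.*

*If $\sigma_{l,i}\le C$, then the $P_n$ and $R$ are $l$-regular.*

*Proof.* Omit the indices $l,i$. By (10),
$$\Gamma^tg^t=g^t-\epsilon\sum_{s<t}\lambda_{ts}\Pi(g^tg^{s\top})x^s.$$
By (6) and (13), $\Pi Q^{ts}=Q^{ts}$. Inserting (9) gives the exact identity
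$$\Gamma^tg^t=\zeta^t-\sum_{s<t}\epsilon\lambda_{ts}\,\Pi\big(\zeta^t\zeta^{s\top}-Q^{ts}\big)x^s+\epsilon(R_1-R_2), \tag{21}$$
where
$$R_1=\sum_{s\le t}B^{ts}u^s-\sum_{s<t}(\eta_{ts}+\lambda_{ts})Q^{ts}x^s,$$
$$R_2=\sum_{s<t}\Big(\eta_{ts}Q^{ts}(u^s-x^s)+\lambda_{ts}\Pi\big((g^t-\zeta^t)g^{s\top}+\zeta^t(g^s-\zeta^s)^\top\big)x^s\Big).$$
The entries of $\zeta^t$ and of $\epsilon\lambda_{ts}(\zeta^t\zeta^{s\top}-Q^{ts})$ are centered terms of norm at most $C\sigma$. Their coefficients are regular by (16).

Both $R_1$ and $R_2$ are linear in $(\zeta^t,B^{ts},Q^{ts})$. These quantities have norms at most $C\sigma$, and their derivatives in old variables vanish. We may therefore factor out $\sigma$ and apply (R1)–(R3) with $\alpha$ restricted to old variables. The rates enter $R_1$ only through the matched sums, so $R_1$ obeys the required bound. Every term of $R_2$ has an $l$-small factor, by (16) or, for $g^t-\zeta^t$, by (9). So $R_2$ obeys the bound too, by (R3). Thus $\Gamma^tg^t$ has the form (20).

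Now apply (7). The three matrices that appear there are regular functions of old Gaussians, so the first term of (7) keeps the form (20). By Lemma 1(a), the expectation in the second term has $|\cdot|_\epsilon$-norm at most $C\epsilon\sigma$. That term can therefore be absorbed into $\epsilon R$.

If $\sigma\le C$, then $\zeta^t$ is $l$-regular and $B^{ts},Q^{ts}$ are regular. The same rules then apply to every $\alpha$, which gives the last claim. ∎

**Step 1: within a block.** Let $0<i<r$. By (14) and (20), $\|\zeta_{l,i-1}^t\|_{2,\epsilon}\le C\sigma_{l,i}$. The variable $\chi_{l,i}^s$ is old and unmarked. Differentiating (20) in it leaves the $P_n$ unchanged and keeps their coefficients regular. Lemma 1(a) and (11) then give $|B_{l,i-1}^{ts}|_\epsilon\le C\sigma_{l,i}$. Hence $\sigma_{l,i}\le C\sigma_{l,r-1}$ for all $i$.

**Step 2: across blocks.** The pair $\delta_L^t$ is regular by (12). By Lemma 3 with $i=0$, each coordinate satisfies
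$$\delta_l^t=\delta_L^t+\epsilon\sum_{j>l}\sum_nY_{j,n}P_{j,n}+\frac1L\sum_{j>l}R_j . \tag{22}$$
By (11) and (14),
$$\sigma_{l,r-1}\le C\|\delta_l^t\|_{2,\epsilon}+C\sum_{s\le t}\big\|\epsilon^{-1}\partial\delta_l^t/\partial\chi_{l,r}^s\big\|_{2,\epsilon}.$$

The variable $\chi_{l,r}^s$ is old and is marked in block $l$. For $j>l$ it does not occur in $P_{j,n}$, and differentiating $Y_{j,n}$ or $R_j$ in it gains a factor $\epsilon$. Apply Lemma 1(b) with $I=\{j:j>l\}$, once with the coefficients $Y_{j,n}$ and once with $\epsilon^{-1}\partial Y_{j,n}/\partial\chi_{l,r}^s$. Bound the last sum of (22) by the triangle and Cauchy–Schwarz inequalities. The result is
$$\sigma_{l,r-1}\le C\Big(1+\Big(\frac1L\sum_{j>l}\sigma_{j,0}^2\Big)^{1/2}\Big).$$
Step 1 and Gronwall's inequality, run from $l=L$ downwards, give $\sigma_{l,i}\le C$ for all $l$ and $i$.

**Step 3: regularity of $\delta_l^t$.** Fix any $\alpha$ and split the sums in (22) according to whether $j\in J(\alpha)$.

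At most $|\alpha|$ blocks lie in $J(\alpha)$. Each contributes $\epsilon b_{j,0}^t$, which is regular by Lemma 3 and (R2).

For the other blocks, $\|\partial^\alpha R_j\|_{p,\epsilon}\le C\epsilon^{|J(\alpha)|}$ and $\partial^\alpha(Y_{j,n}P_{j,n})=(\partial^\alpha Y_{j,n})P_{j,n}$. Apply Lemma 1(b) to the coefficients $\epsilon^{-|J(\alpha)|}\partial^\alpha Y_{j,n}$, with $I=\{j:j>l\}\setminus J(\alpha)$.

Together these bounds give (15) for $\delta_l^t$. This proves $(\mathrm B_t)$ and completes the proofs of Proposition 1 and Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Take $m=r=1$ and $k=2$. Each block has one weight matrix, $S_1=1$, and the RMSNorm
$$\Phi(Z)=Z/(1+\|Z\|^2/d)^{1/2}.$$
Let $\Phi_{\rm out}$ be the identity, $X_t=(1,0)$ and $\ell_t(f)=(f_2+1)^2/2$.

We use the equations of Appendix A. Symbols now denote single random variables, and subscripts denote blocks, except that $e=(e_1,e_2)$ and $f=(f_1,f_2)$. Put $n_l^t=(1+\|h_{l-1}^t\|_2^2)^{1/2}$, so that $x_l^t=h_{l-1}^t/n_l^t$.

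**Time 0.** The runs coincide. We have $h_l^0=e_1+\epsilon\sum_{j\le l}\chi_j^0$, so $f_2^0=0$ and $\delta_L^0=e_2$. We argue by downward induction on $l$. If $\delta_l^0$ involves no $\chi$, then $B_l^{00}=0$ and $g_l^0=\zeta_l^0$. This Gaussian is independent of $h_{l-1}^0$, so the expectation in (7) vanishes. Therefore
$$\delta_l^0=e_2+\epsilon\sum_{j>l}\zeta_j^0/n_j^0,\qquad \|\zeta_l^0\|_2=\|\delta_l^0\|_2\ge1.$$

**Time 1.** In either run, with $A_j=A_j^{10}$,
$$h_l^1=e_1+\epsilon\sum_{j\le l}\chi_j^1+\frac1L\sum_{j\le l}A_j\delta_j^0,\qquad u_l^1=x_l^1-\epsilon\lambda\,\zeta_l^0x_l^0x_l^1. \tag{23}$$
The three terms of $h_l^1$ are independent centered Gaussians. So $2^{-1/2}\le\|x_l^t\|_2\le1$ for $t=0,1$.

**The gap between the runs.** By (23),
$$u_l^1-\tilde u_l^1=(x_l^1-\tilde x_l^1)-\epsilon\,\zeta_l^0x_l^0(2x_l^1-\tilde x_l^1).$$
Consider three jointly Gaussian standard variables with pairwise correlations $a,b,c$. By Wick's formula, the projection of their product on the third Wiener chaos has squared norm $1+a^2+b^2+c^2+2abc\ge1$. The term $x_l^1-\tilde x_l^1$ lies in the first chaos. Hence
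$$\|u_l^1-\tilde u_l^1\|_2\ge\epsilon\cdot2^{-1/2}(\sqrt2-1)>\epsilon/4.$$
The $\chi$ families are independent across blocks and independent of the $\delta_j^0$. By (13) and (23),
$$\|h_L^1-\tilde h_L^1\|_2^2\ge\frac1L\sum_l\|u_l^1-\tilde u_l^1\|_2^2\ge\frac1{16L}.$$

**The movement of the features.** In the run with $(\eta,\lambda)=(0,2)$, put
$$q_l=\epsilon^{-1}\frac{\partial x_l^1}{\partial\zeta_l^0}=\frac1{n_l^0n_l^1L}\sum_{j<l}A_j.$$
Equations (11), (13), (23) and Wick's formula give
$$A_l=q_l-2\mathbb E[x_l^0x_l^1],\qquad
\mathbb E[u_l^0u_l^1]=\mathbb E[x_l^0x_l^1]-2\epsilon^2q_l\|\zeta_l^0\|_2^2\|x_l^0\|_2^2,$$
$$\mathbb E[x_l^0x_l^1]=\frac1{n_l^0n_l^1}\Big(1+\frac1L\sum_{j<l}\mathbb E[u_j^0u_j^1]\Big).$$
By induction on $l$, we get $q_l\le0$, $\mathbb E[u_l^0u_l^1]\ge0$ and $A_l\le-2/(n_l^0n_l^1)$. Proposition 1 bounds the $n_l^t$ uniformly, so $A_l\le-c$ for some $c>0$ independent of $L$. Finally,
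$$\|h_L^1-h_L^0\|_2\ge\big|\mathbb E[e_2(h_L^1-h_L^0)]\big|=\frac1L\sum_l|A_l|\ge c.$$
Theorem 3 turns these two bounds into the stated limits. ∎
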